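# A Sharp Threshold for the Size of Ground-State Parametric Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a Hermitian matrix, affine in the local couplings of a many-body system, must be for its lowest eigenvalue to reproduce the energy per site. Errors are uniform, with the couplings of each site ranging independently over a fixed polytope. For $N$ independent subsystems with a continuous energy function $f$, we find an exact error threshold. Above it, size $O(N)$ suffices. Below it, every model has size exponential in $N$. The threshold is the distance from $f$ to a cone of Schur complements, and for one coupling per site it is the distance to the operator concave functions.

A linear-or-exponential threshold also exists for every spin Hamiltonian built from translates of one finite-range affine interaction. If that interaction can be switched off, the threshold is positive unless the ground-state energy is affine. For continuous functions of the empirical distribution of the couplings, the alternative is between polynomial and exponential size. All the lower bounds come from one comparison inequality, which assumes nothing about matrix norms or spectral gaps.

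---

When two quantum systems are placed side by side, their energies add while their dimensions multiply. Any method that replaces a large Hamiltonian by a small one must confront this mismatch. It appears as the size-consistency problem of truncated configuration interaction [1], and as the loss of accuracy of eigenvector continuation [2] in large systems.

Cook, Jammooa, Hjorth-Jensen, Lee and Lee [3] introduced parametric matrix models (PMMs), in which the small matrix is learned and need not be a projection of the large one. They showed that a $2\times2$ PMM gives the exact ground-state energy of any number of free spins in a common field. However, their general rule for adding two models is a tensor product, and they left the performance of very large models open. In this work we determine, for models that output their lowest eigenvalue, exactly when the exponential cost of addition can be avoided.

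Let $K\subset\mathbb R^d$ be a compact convex polytope, and let the input features be $c=(c_1,\dots,c_N)\in K^N$. A *ground-state PMM* of size $n$ is an $n\times n$ Hermitian matrix $M(c)$ whose output is its lowest eigenvalue $\lambda_1(M(c))$. It is *affine* if $M$ is affine in $c$, as in the energy emulators of Ref. [3]. It is *separately affine* if $M$ is affine in each $c_i$ when the others are fixed. The second class allows products of features from different sites, and so has exponentially many trainable parameters even at fixed $n$.

Our answer involves functions familiar from second-order perturbation theory. We call

$$g(c)=a(c)-b(c)^\dagger D(c)^{-1}b(c)\tag{1}$$

a *Schur function* on $K$ if the real scalar $a$, the vector $b$ and the Hermitian matrix $D$ are affine in $c$, and $D$ is positive definite on $K$. For continuous $f$ we define

$$\epsilon_*(f)=\inf_{g\text{ Schur}}\ \max_{c\in K}|f(c)-g(c)|.\tag{2}$$

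To see why these functions matter, imagine promoting each input feature to a quantum variable with its own kinetic energy. A model with $\log n\ll N$ can carry little information about a typical feature, so a Born–Oppenheimer approximation is accurate. In the enlarged system, each feature can also be eliminated exactly, and it then enters only through an averaged resolvent. Averages of resolvents are averages of Schur functions. To leading order in $N$, this is all that a small model can detect.

Extreme eigenvalues of affine matrices are also used in convex regression [4], and Shtoff [5] has raised the question of whether eigenvalue models need prohibitively large matrices. The closest earlier size bounds that we know are of two kinds. Algebraic and facet-counting arguments treat exact descriptions of convex sets [6,7]. Parameter-counting arguments produce hard instances within a large class, either in fixed dimension [4] or at exponentially small error [8]. These do not locate the accuracy at which a given target becomes hard. The form (1) is known from the theory of matrix convexity [9,10,11], and its use for small semidefinite approximations appears in Ref. [12]. Our main contribution is the converse: for additive targets, no ground-state model of subexponential size can do better than this form.

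Our first result concerns the energy per site $\frac1N\sum_i f(c_i)$ of independent subsystems. Let $L=\max f-\min f$. We prove that every separately affine ground-state PMM of size $n$ has uniform error at least

$$\epsilon_*(f)-2L\left(\frac{\log n}{N}\right)^{1/4},\tag{3}$$

while any error above $\epsilon_*(f)$ is attained by an affine model of size $O(N)$. On an interval, $\epsilon_*(f)=0$ precisely when $f$ is operator concave. We also prove that $\epsilon_*(f)>0$ whenever $f$ is the ground-state energy of a finite-dimensional affine Hamiltonian and is not itself affine. For all such systems, at small fixed error, the tensor product is optimal up to the constant in the exponent.

As an illustration, give each spin in the example of Ref. [3] its own field:

$$H(c)=\frac1{2N}\sum_{i=1}^N(\sigma_i^z+c_i\sigma_i^x),\qquad c_i\in[-1,1].\tag{4}$$

The threshold is $(\sqrt2-1)^3/16\approx0.00444$. This is the error of the best fit of the form $\alpha-\beta\sum_i c_i^2$. As $N\to\infty$, no affine ground-state PMM of subexponential size improves on that two-parameter fit by a fixed amount.

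Our second result allows interactions. Consider a spin Hamiltonian in any spatial dimension, built from translates of a finite-range interaction that is affine in its local couplings. We prove that the size required of an affine ground-state PMM is at most linear in the volume above a threshold, and exponential below it. If the allowed couplings can switch the interaction off, the threshold vanishes only when the ground-state energy is affine. In particular, it is positive for the Heisenberg antiferromagnetic chain with bond strengths in $[0,1]$.

Our third result treats mean-field targets, meaning weakly continuous functions of the empirical distribution of the features. Here a threshold separates polynomial from exponential size. We prove this for both affine and separately affine models, and give an exact formula for the threshold in the second case.

These results have a consequence for model design. For the additive and lattice targets above, size proportional to the number of sites suffices at every fixed accuracy if one outputs an interior eigenvalue or allows quadratic matrix entries. Below the threshold, the natural choice of matching the ground state of an affine model to the true ground state is therefore exponentially more expensive than either alternative.

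The lower bounds are asymptotic, and we have not optimized their constants. They concern uniform error with an extensive number of features, so they do not restrict emulators with a few global couplings. We leave open the behavior at the threshold itself and the power of low excited levels.

# Methods

We write $\|f\|$ for the maximum norm of a function and $\mu(f)=\int f\,d\mu$. The symbol $\mathbb E_\mu$ denotes expectation over independent features with common law $\mu$. Inequalities between Hermitian matrices refer to the positive semidefinite order. Multiplying a model by a positive constant rescales its output, so we pass freely between total energy and energy per site. Until Section S6, "model" means ground-state PMM.

## S1 Properties of Schur Functions

Completing the square in (1) gives

$$g(c)=\min_v\left[a(c)+2\,\mathrm{Re}\,b(c)^\dagger v+v^\dagger D(c)v\right],\tag{S1}$$

so Schur functions are concave. They include all affine functions and are preserved by affine substitutions. They form a convex cone, since sums are obtained by stacking the vectors $b$ and taking direct sums of the matrices $D$.

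We first show that a Schur function with an $r\times r$ denominator is a uniform limit of outputs of affine models of size $r+1$. Put

$$M_s(c)=\begin{pmatrix}a(c)&s\,b(c)^\dagger\\ s\,b(c)&s^2D(c)\end{pmatrix}.\tag{S2}$$

Fix $\zeta>0$ and let $\lambda=g(c)\pm\zeta$. For large $s$, the block $s^2D-\lambda$ is positive definite. Its Schur complement in $M_s-\lambda$ is

$$a-\lambda-b^\dagger(D-\lambda/s^2)^{-1}b,$$

which tends uniformly to $\mp\zeta$. Hence $\|\lambda_1(M_s)-g\|\le\zeta$ for large $s$.

Next we identify the closure of the cone for $K=[-1,1]$. A continuous function $g$ is *operator concave* if $C\mapsto g(C)$ is concave on Hermitian matrices of every size with spectrum in $K$. Substitute such a matrix for $c$ in (1), using tensor products with the coefficients. As in (S1), each $w^\dagger g(C)w$ is then a minimum of affine functions of $C$. Thus Schur functions and their uniform limits are operator concave.

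Conversely, the theorem of Kraus and of Bendat and Sherman [9,10] (see Ref. [13], Theorem V.4.6) states that an operator concave function on $(-1,1)$ has the form

$$g(c)=a_0+a_1c-\int_{-1}^1\frac{c^2}{1-uc}\,d\omega(u),\tag{S3}$$

with $\omega$ a finite positive measure. For $0<t<1$, Riemann sums show that $g(tc)$ is a uniform limit of Schur functions on $[-1,1]$. Letting $t\to1$, we conclude that the closure consists exactly of the continuous operator concave functions.

Finally, for probability measures on a general $K$, define

$$\mu\preceq\nu\quad\Longleftrightarrow\quad\mu(g)\ge\nu(g)\ \text{ for all Schur functions }g.$$

Taking $a=0$ and constant $b$ shows that $\mu\preceq\nu$ implies

$$\int D^{-1}d\mu\le\int D^{-1}d\nu\tag{S4}$$

for every affine Hermitian $D$ that is positive definite on $K$.

## S2 Comparison Theorem for PMMs

This section contains the inequality behind all of our lower bounds.

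**Theorem 1.** *Let $F:K^N\to\mathbb R$ be continuous and change by at most $L>0$ when one argument is changed. Let $M$ be a separately affine model of size $n$ with $\|\lambda_1(M)-F\|\le\eta$. If $\mu\preceq\nu$, then*

$$\mathbb E_\nu F-\mathbb E_\mu F\le2\eta+4LN\left(\frac{\log n}{N}\right)^{1/4}.\tag{S5}$$

We replace one distribution at a time, following Lindeberg's method. That method also underlies Gaussian comparisons for sums of bounded random matrices [14]. Here the coefficient matrices have no norm bound. We make each replacement exact by enlarging the system and applying the Birman–Schwinger principle.

### S2.1 Dynamical Features

Let $X$ be a finite list of points of $K$ that includes all its vertices. Repetitions are allowed. A probability vector $\mu$ on $X$, possibly with zero entries, defines both a measure on $K$ and a unit vector $\sqrt\mu\in\mathbb C^X$.

Give each site a register $\mathbb C^X$, and let $\Pi_i^\mu$ be the projection onto $\sqrt\mu$ in register $i$. For $m>0$, define

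$$\mathcal H_\mu=\sum_{x\in X^N}|x\rangle\langle x|\otimes M(x)+m\sum_{i=1}^N(1-\Pi_i^\mu),\qquad e(\mu)=\lambda_1(\mathcal H_\mu).\tag{S6}$$

We call the second sum the kinetic energy.

**Lemma 1.** *If $M$ is separately affine and $\mu\preceq\nu$ are probability vectors on $X$, then $e(\mu)\ge e(\nu)$.*

*Proof.* Let $\mathcal H$ be a version of (S6) in which each register uses either $\mu$ or $\nu$, and register $i$ uses $\nu$. Fix $z<\lambda_1(\mathcal H)$. For $y\in K$, let $D(y)$ be the following operator on the other registers and $\mathbb C^n$: set the $i$th argument of $M$ equal to $y$, keep the kinetic terms of the other registers, and add $m-z$. Then $D$ is affine in $y$, and

$$\mathcal H-z=\mathcal D-mU_\nu U_\nu^\dagger,\qquad\mathcal D=\bigoplus_{y\in X}D(y),\qquad U_\nu w=\sqrt\nu\otimes w.$$

Since $\mathcal H-z>0$, we have $\mathcal D>0$. Thus $D$ is positive definite at the vertices of $K$, and hence on all of $K$.

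The operator $\mathcal D-mU_\nu U_\nu^\dagger$ is positive definite exactly when $\sqrt m\,\mathcal D^{-1/2}U_\nu$ has norm less than one. This is the condition

$$m\int D(y)^{-1}\,d\nu(y)<1.$$

By (S4), the same condition holds for $\mu$. Replacing $\nu$ by $\mu$ in register $i$ therefore preserves $\mathcal H-z>0$. Repeating this for every register proves the lemma. ∎

### S2.2 Born–Oppenheimer Estimate

We next show that $e(\mu)$ is close to the average of the target.

**Lemma 2.** *Let $F$, $M$, $L$ and $\eta$ be as in Theorem 1. Suppose that $\log n\le\theta^4N$ with $0<\theta\le\frac12$, and set $m=L/\theta$. If $X$ also contains the mean $\bar c$ of $\mu$, then*

$$-\eta-\tfrac12\theta LN\le e(\mu)-\mathbb E_\mu F\le(1+2\theta)\eta+\tfrac52\theta LN.\tag{S7}$$

*Proof.* We begin with the lower bound. Let $\phi$ be a real function on $X$ with oscillation at most $L$, viewed as a diagonal matrix, and put $\phi_0=\phi-\mu(\phi)$. Then $|\phi_0|\le L$ and $\mu(\phi_0^2)\le L^2/4$. For a unit vector $u=\alpha\sqrt\mu+w$ with $w\perp\sqrt\mu$,

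$$u^\dagger\left[\phi_0+m(1-\Pi^\mu)\right]u\ge-L\|w\|+(m-L)\|w\|^2\ge-\frac{L^2}{4(m-L)}\ge-\frac{\theta L}{2}.$$

Hence $\phi+m(1-\Pi^\mu)\ge\mu(\phi)-\theta L/2$.

Now use $M(x)\ge F(x)-\eta$ in (S6), and apply this one-register inequality to each register in turn. Each step averages $F$ over one argument, which preserves the bound $L$ in the remaining arguments. The result is the lower bound in (S7).

For the upper bound, take $T=L/\theta^3$, so that $T\log n\le\theta LN$. Define the free energy and Gibbs state

$$G(c)=-T\log\mathrm{tr}\,e^{-M(c)/T},\qquad\rho(c)=e^{[G(c)-M(c)]/T}.$$

The Gibbs variational principle expresses $G(c)$ as the minimum of $\mathrm{tr}\,\rho M(c)+T\,\mathrm{tr}\,\rho\log\rho$ over density matrices, attained at $\rho(c)$. Therefore $G$ is concave in each $c_i$, and

$$\lambda_1(M)-\theta LN\le G\le\lambda_1(M),\qquad\mathrm{tr}\,\rho(c)M(c)\le G(c)+\theta LN.\tag{S8}$$

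For $0\le t\le\theta$, put

$$\mu_t=(1-t)\mu+t\delta_{\bar c},\qquad\gamma(t)=\mathbb E_{\mu_t}G.$$

Every $\mu_t$ has mean $\bar c$, and Jensen's inequality gives $\mu_t\preceq\mu$.

We replace the factor $\mathbb C^n$ by the space of $n\times n$ matrices with the Hilbert–Schmidt inner product, on which $M$ acts by left multiplication. This produces $n$ copies of $\mathcal H_{\mu_t}$ and leaves its lowest eigenvalue unchanged. Our normalized trial vector is

$$\Psi=\sum_{x\in X^N}\sqrt{\mu_t(x_1)\cdots\mu_t(x_N)}\;|x\rangle\otimes\rho(x)^{1/2}.$$

By (S8), the first sum in (S6) has expectation at most $\gamma(t)+\theta LN$.

To estimate the kinetic energy, draw $x$ from $\mu_t^{\otimes N}$ and obtain $x'$ by resampling coordinate $i$. Then

$$\langle\Psi,\Pi_i^{\mu_t}\Psi\rangle=\mathbb E\,\mathrm{tr}\,\rho(x)^{1/2}\rho(x')^{1/2}.$$

The Golden–Thompson inequality [15] states that $\mathrm{tr}\,e^Ae^B\ge\mathrm{tr}\,e^{A+B}$ for Hermitian $A$ and $B$. Since $M$ is affine in coordinate $i$, it yields

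$$\mathrm{tr}\,\rho(x)^{1/2}\rho(x')^{1/2}\ge e^{-W/T}\ge1-\frac WT,\qquad W=G\!\left(\frac{x+x'}2\right)-\frac{G(x)+G(x')}2.$$

Let $x^{i\to\bar c}$ denote $x$ with coordinate $i$ replaced by $\bar c$. Concavity in that coordinate gives

$$0\le\mathbb EW\le\mathbb E_{\mu_t}\left[G(x^{i\to\bar c})-G(x)\right].$$

Because $\delta_{\bar c}-\mu_t=(1-t)\,d\mu_t/dt$, the sum of the right-hand sides over $i$ equals $(1-t)\gamma'(t)$. In particular $\gamma'\ge0$, and the kinetic energy is at most $(m/T)\gamma'(t)=\theta^2\gamma'(t)$. Together with Lemma 1, this proves

$$e(\mu)\le e(\mu_t)\le\gamma(t)+\theta LN+\theta^2\gamma'(t).\tag{S9}$$

A sample from $\mu_t^{\otimes N}$ is obtained from a sample from $\mu^{\otimes N}$ by resetting each coordinate with probability $t$. Hence

$$\gamma(t)\le\mathbb E_\mu F+\eta+tLN,\qquad\gamma(0)\ge\mathbb E_\mu F-\eta-\theta LN.$$

Averaging (S9) over $0\le t\le\theta$ now gives

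$$e(\mu)-\mathbb E_\mu F\le\eta+\tfrac32\theta LN+\theta(2\eta+2\theta LN).$$

Since $2\theta^2\le\theta$, the upper bound in (S7) follows. ∎

We can now prove Theorem 1. Suppose first that $\mu$ and $\nu$ have finite support. Let $X$ contain their supports, their means and the vertices of $K$. Take any $\theta>0$ with $\log n\le\theta^4N$. We claim that

$$\mathbb E_\nu F-\mathbb E_\mu F\le2\eta+4\theta LN.$$

The left side is at most $LN$, so we may assume $\theta\le\frac12$ and $2\eta\le LN$. Lemmas 1 and 2 then bound it by $2\eta+2\theta\eta+3\theta LN$, which proves the claim. Taking the infimum over $\theta$ gives (S5).

For general measures, partition $K$ into small cells and form $\mu'$ by moving the $\mu$-mass of each cell to its barycenter. Triangulate $K$ finely and form $\nu'$ by distributing the $\nu$-mass at each point among the vertices of its simplex, with barycentric weights. Jensen's inequality gives $\mu'\preceq\mu\preceq\nu\preceq\nu'$. Apply (S5) to $\mu'$ and $\nu'$ and let the mesh tend to zero. Uniform continuity of $F$ completes the proof. ∎

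## S3 Threshold Theorem for Independent Subsystems

**Theorem 2.** *Let $f:K\to\mathbb R$ be continuous, let $L=\max f-\min f$, and consider the target $\frac1N\sum_if(c_i)$ on $K^N$.*

*(a) For every $\epsilon>\epsilon_*(f)$ there is an $r$, independent of $N$, such that an affine model of size $rN+1$ has uniform error at most $\epsilon$.*

*(b) If $0\le\epsilon<\epsilon_*(f)$, every separately affine model with uniform error at most $\epsilon$ has size*

$$n\ge\exp\left[N\left(\frac{\epsilon_*(f)-\epsilon}{2L}\right)^4\right].$$

*(c) If $f(c)=\lambda_1(H(c))$ for a finite affine Hermitian matrix $H$, then $\epsilon_*(f)=0$ if and only if $f$ is affine on $K$.*

*Proof.* For (a), choose a Schur function $g$ with $\|f-g\|<\epsilon$, and let $r$ be the size of its denominator. Then $\frac1N\sum_ig(c_i)$ is a Schur function on $K^N$ with a denominator of size $rN$. Apply (S2).

For (b), the open ball of radius $\epsilon_*(f)$ about $f$ in $C(K)$ is disjoint from the Schur cone. The Hahn–Banach and Riesz theorems give a signed measure $\tau$ of total variation one such that $\tau(f)\ge\epsilon_*(f)$ and $\tau(g)\le0$ for all Schur functions $g$. The cone contains the constants $\pm1$, so $\tau=(\nu-\mu)/2$ for probability measures $\mu$ and $\nu$. Thus

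$$\mu\preceq\nu,\qquad\nu(f)-\mu(f)\ge2\epsilon_*(f).$$

Theorem 1 with $F=\sum_if(c_i)$ and $\eta=N\epsilon$ gives (b), and also (3).

For (c), affine functions are Schur functions. Conversely, suppose $\epsilon_*(f)=0$. Restrict $f$ and $H$ to any segment in $K$, parametrized by $[-1,1]$. The restriction of $f$ is operator concave, so (S3) continues it holomorphically to the upper half-plane. The identity $\det[f(z)-H(z)]=0$ persists there, and it gives $|f(z)|\le C(1+|z|)$.

Rellich's theorem (Ref. [16], Theorem II.6.1) states that near every real point the eigenvalues of $H(z)$ are given by holomorphic functions that are real on the real axis. On a small upper half-disc about that point, $f$ must coincide with one of them. Hence $f$ extends continuously to the whole real axis with real values. Schwarz reflection makes it an entire function of at most linear growth, so it is affine. The segment was arbitrary, which proves (c). ∎

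We now compute the threshold for (4), where $f(c)=-\frac12\sqrt{1+c^2}$. On $[0,1]$, the function

$$\phi(y)=\sqrt{1+y}-1-(\sqrt2-1)y$$

is nonnegative and has maximum $\phi_{\max}=(\sqrt2-1)^3/4$. The Schur function $-\frac12[1+(\sqrt2-1)c^2]-\phi_{\max}/4$ therefore has error $\phi_{\max}/4$.

For the reverse inequality, let $y$ maximize $\phi$ and take

$$\mu=\tfrac12(\delta_{\sqrt y}+\delta_{-\sqrt y}),\qquad\nu=(1-y)\delta_0+\tfrac y2(\delta_1+\delta_{-1}).$$

Both measures have mean zero. For $|u|<1$, their averages of $c^2/(1-uc)$ are $y/(1-u^2y)$ and $y/(1-u^2)$, respectively. The approximation following (S3) then shows that $\mu\preceq\nu$. Every Schur function $g$ thus satisfies $2\|f-g\|\ge\nu(f)-\mu(f)=\phi_{\max}/2$. We obtain $\epsilon_*(f)=(\sqrt2-1)^3/16$.

Finite dimension is essential in (c). Harmonic oscillators with an affine positive definite force matrix $B(c)$ have ground-state energy

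$$\tfrac12\mathrm{tr}\sqrt{B(c)}=\frac1{2\pi}\int_0^\infty\mathrm{tr}\left[1-t(B(c)+t)^{-1}\right]\frac{dt}{\sqrt t}.$$

This is a uniform limit of Schur functions, so its threshold is zero.

## S4 Lattice Hamiltonians

Place a copy of a fixed finite-dimensional Hilbert space at each site of $\mathbb Z^q$. Let $h(c)$ be a Hermitian operator on the sites $\{0,\dots,R\}^q$, affine in $c\in K$ and of norm at most $J$. Write $h_u$ for its translate by $u$. With $V=\ell^q$, define the energy density

$$f_\ell(c)=\frac1V\,\lambda_1\Bigg(\sum_{u\in\{1,\dots,\ell\}^q}h_u(c_u)\Bigg),\qquad c\in K^V.$$

**Theorem 3.** *The limit $\epsilon_\infty=\lim_{\ell\to\infty}\epsilon_*(f_\ell)$ exists. The least size of an affine model with uniform error at most $\epsilon$ for $f_\ell$ is $O(V)$ if $\epsilon>\epsilon_\infty$, and $e^{\Theta(V)}$ if $0\le\epsilon<\epsilon_\infty$. If $h(c^0)=0$ for some $c^0\in K$, then $\epsilon_\infty=0$ if and only if every $f_\ell$ is affine.*

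*Proof.* Fix $k>R$ and place $N=\lfloor\ell/k\rfloor^q$ disjoint cubes of side $k$ in the box. Let $c^{(j)}$ be the couplings in cube $j$. Delete the terms based outside the cubes, of which there are at most $qk\ell^{q-1}$. Also delete the terms whose support leaves their cube, of which there are at most $qRk^{q-1}$ per cube.

The cubes are now independent, so their ground-state energies add. Each differs from $k^qf_k(c^{(j)})$ by at most $JqRk^{q-1}$. Since $Nk^q/V\to1$,

$$\Bigg\|f_\ell-\frac1N\sum_{j=1}^Nf_k(c^{(j)})\Bigg\|\le\frac{2JqR}{k}+o(1)\qquad(\ell\to\infty).\tag{S10}$$

Averages of Schur functions are Schur functions, so

$$\limsup_{\ell\to\infty}\epsilon_*(f_\ell)\le\epsilon_*(f_k)+2JqR/k.$$

Taking the lower limit in $k$ proves that $\epsilon_\infty$ exists.

If $\epsilon>\epsilon_\infty$, choose $k$ with $\epsilon_*(f_k)+2JqR/k<\epsilon$. Theorem 2(a) and (S10) give a model of size $O(V)$.

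If $\epsilon<\epsilon_\infty$, choose $k$ with $\epsilon+2JqR/k<\epsilon_*(f_k)$, and freeze the couplings outside the cubes. By (S10) and Theorem 2(b), applied on the polytope $K^{k^q}$, every model has $\log n=\Omega(V)$. The Hamiltonian itself is an exact model of size $e^{O(V)}$.

For the last assertion, $\epsilon_\infty=0$ clearly holds if every $f_\ell$ is affine. Suppose that some $f_k$ is not affine, so that $\epsilon_*(f_k)>0$ by Theorem 2(c). Arrange cubes of side $k$ with period $k+R$, and set all other couplings to $c^0$. The cube Hamiltonians then have disjoint supports, and exactly

$$f_\ell(c)=\frac{k^q}{V}\sum_jf_k(c^{(j)}).$$

The cubes occupy a fraction of the box tending to $(1+R/k)^{-q}$. Theorem 2(b) therefore forces exponential size at every error below $(1+R/k)^{-q}\epsilon_*(f_k)$. This positive number is a lower bound for $\epsilon_\infty$. ∎

For the Heisenberg chain, take $h(c)=c\,\vec\sigma_0\cdot\vec\sigma_1$ with $c\in[0,1]$. The two-bond energies at $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ are $0$, $-3$, $-3$ and $-4$. These are not the values of an affine function, so $\epsilon_\infty>0$.

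## S5 Mean-Field Energies

Let $\Phi$ be a weakly continuous real function on the compact space of probability measures on $K$. Our target is $\Phi(\mu_c)$, where $\mu_c=\frac1N\sum_i\delta_{c_i}$. Define

$$\Delta=\tfrac12\sup_{\mu\preceq\nu}\,[\Phi(\nu)-\Phi(\mu)].$$

We show that Theorem 1 is the only obstruction for separately affine models. We also show that subexponential affine models can always be compressed to polynomial size, with an arbitrarily small increase in error.

**Theorem 4.** *(a) As $N\to\infty$, separately affine models attain uniform error $\epsilon$ for $\Phi(\mu_c)$ with size $N^{O(1)}$ if $\epsilon>\Delta$, and require size $e^{\Omega(N)}$ if $\epsilon<\Delta$.*

*(b) The same alternative holds for affine models at some threshold $\Delta_{\rm aff}\ge\Delta$.*

The implied constants depend on $\Phi$ and $\epsilon$. The required size is taken to be infinite when no model attains the error.

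*Proof.* Given $\zeta>0$, the Stone–Weierstrass theorem provides a polynomial $\widetilde\Phi$ in finitely many moments with $\|\Phi-\widetilde\Phi\|\le\zeta$. Put $F_N(c)=N\widetilde\Phi(\mu_c)$. Changing one feature changes $F_N$ by at most a constant $L>0$ independent of $N$. Empirical moments have variance $O(1/N)$, so uniformly in $\mu$,

$$\left|N^{-1}\mathbb E_\mu F_N-\Phi(\mu)\right|\le\zeta+O(N^{-1/2}).\tag{S11}$$

For a model with error $\epsilon$, Theorem 1 now gives

$$\Delta\le\epsilon+2\zeta+O(N^{-1/2})+2L(\log n/N)^{1/4}.$$

Choosing $\zeta$ small proves the lower bound in (a).

For the upper bound, fix $\Delta<\epsilon'<\epsilon$. The set $Z$ of pairs $(\mu,\nu)$ with $\Phi(\nu)-\Phi(\mu)\ge2\epsilon'$ is compact. Each such pair has $\nu(g)>\mu(g)$ for some Schur function $g$, which we can make positive by adding a constant. By compactness, there are positive Schur functions $g_1,\dots,g_r$ and a number $\kappa>1$ such that

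$$\max_j\frac{\nu(g_j)}{\mu(g_j)}\ge\kappa^3\qquad\text{on }Z.$$

Choose a finite set $\mathcal N$ of measures such that every $\nu$ has some $\mu\in\mathcal N$ with $\Phi(\mu)\le\Phi(\nu)+\zeta$ and $\nu(g_j)\le\kappa\mu(g_j)$ for all $j$. For a large integer $P$, define

$$\Theta(\nu)=\min_{\mu\in\mathcal N}\Bigg[\Phi(\mu)+\sum_{j=1}^r\left(\frac{\nu(g_j)}{\kappa^2\mu(g_j)}\right)^P\Bigg].$$

For the $\mu$ just chosen, the bracket is at most $\Phi(\nu)+\zeta+r\kappa^{-P}$. For every $\mu$, it is at least $\min\Phi+\kappa^P$ if $(\mu,\nu)\in Z$, and at least $\Phi(\nu)-2\epsilon'$ otherwise. For small $\zeta$ and large $P$, it follows that $\|\Theta+\epsilon'-\Phi\|\le\epsilon'+2\zeta<\epsilon$.

It remains to realize $\Theta(\mu_c)$ to arbitrary fixed accuracy. Direct sums take minima of outputs, and the rule $A\otimes I+I\otimes B$ of Ref. [3] adds outputs. Both preserve separate affinity. It therefore suffices to approximate $\mu_c(g)^P$ for a positive Schur function $g$.

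Split the sites into $Q$ nonempty groups of size at most $2N/Q$, and let $w_a$ be the contribution of group $a$ to $\mu_c(g)$. In the expansion of $(\sum_aw_a)^P$, the terms with a repeated index total at most $P^2\|g\|^P/Q$. We discard them. By (S2), each $w_a$ is approximated by the output of a positive definite affine model of size $O(N)$ that depends only on its own group. Tensor products of these models multiply their outputs, and are separately affine when the groups are distinct. The total number of operations is independent of $N$, so the size is polynomial. This proves (a).

For (b), let $n(N,\epsilon)$ be the least size of an affine model with error at most $\epsilon$, and set

$$\Delta_{\rm aff}=\inf\left\{\epsilon:\ \liminf_{N\to\infty}N^{-1}\log n(N,\epsilon)=0\right\}.$$

By (a), $\Delta_{\rm aff}\ge\Delta$. The exponential lower bound below $\Delta_{\rm aff}$ holds by definition.

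Let $\epsilon>\Delta_{\rm aff}$, and choose $\epsilon'<\epsilon$ in the displayed set. Fix a small $\zeta$, which determines $L$, and then a small $\theta$. There are arbitrarily large $k$ and affine models $M$ on $K^k$ with

$$\|\lambda_1(M)-F_k\|\le k(\epsilon'+\zeta),\qquad\log n\le\theta^4k.$$

Lemma 2 and (S11) show that, with suitable choices, one fixed such $M$ satisfies $|e(\mu)/k-\Phi(\mu)|\le\epsilon$ for every list $X$ and probability vector $\mu$ allowed in Lemma 2.

Now let $N$ be arbitrary. Given $c\in K^N$, let $X$ list $c_1,\dots,c_N$, their mean and the $v$ vertices of $K$. Give weight $1/N$ to each of the first $N$ entries. In the $k$-register operator (S6), the kinetic term does not depend on $c$, and every block $M(x)$ is affine in $c$. Hence $\mathcal H_\mu/k$ is an affine model of size $n(N+1+v)^k$ whose output is within $\epsilon$ of $\Phi(\mu_c)$. ∎

## S6 Interior Eigenvalues and Quadratic PMMs

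We finish by verifying the two ways of avoiding the threshold mentioned in the main text. Both use the standard linearization of polynomials (see, for example, Ref. [11]).

Let $p$ be a real polynomial, and let $z(c)$ be the vector of all monomials up to its degree, ordered by degree. Each nonconstant monomial is a coordinate times an earlier monomial. Thus $A(c)z(c)=v$ for a constant vector $v$ and an affine triangular matrix $A$ with unit diagonal. It follows that $p=u^TA^{-1}v$ for a constant vector $u$.

For an interior eigenvalue, choose $p$ close to the continuous function $f$ and set

$$a=0,\qquad b=\begin{pmatrix}v\\-u/2\end{pmatrix},\qquad D=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.$$

Then $a-b^TD^{-1}b=p$. The matrix $D$ is invertible, with exactly half of its eigenvalues negative. Direct sums represent $\frac1N\sum_ip(c_i)$ by a denominator of size $O(N)$ with a fixed number $k$ of negative eigenvalues. Inertia is additive under Schur complementation, so the argument following (S2) shows that eigenvalue number $k+1$ of $M_s$ converges uniformly to this average.

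For quadratic entries, take a constant $a>\max f$, choose $p$ close to $\sqrt{a-f}$, and set $b=v$ and $D=A(uu^T+\zeta I)^{-1}A^T$. This matrix is positive definite and quadratic in $c$, and

$$a-b^TD^{-1}b=a-p^2-\zeta|z|^2$$

is close to $f$ for small $\zeta>0$. Direct sums and (S2) give a ground-state model of size $O(N)$ with entries of degree at most two.

By (S10), both constructions also give size $O(V)$ at every fixed positive error for the lattice Hamiltonians of Section S4.
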